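# Existence and Non-Existence of an Optimal Control for a Fluid-Cable Problem without Compactness: the Role of the Cross Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murea and Maday wrote the steady interaction between a clamped cable and a three-dimensional Stokes fluid, at rest at infinity, as a least squares problem whose control is the force on the contact surface. They found an optimal control in every compact set.

We show that the geometry of the cable decides how far this extends. Among controls which are piecewise continuous along the cable, every non-empty closed set of finite dimension contains an optimal control, for every external load, if and only if the cross section is convex. For each non-convex Lipschitz section and zero load, existence fails on a closed convex set of dimension two. It never fails in dimension one.

If the section has a hole and the load is square integrable, the unconstrained problem has minimizing sequences along which the cost tends to zero while the deflection tends to infinity.

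**AMS Mathematics Subject Classification.** 49J20, 74F10, 76D07, 76D08

**Key words.** fluid-structure interaction, least squares coupling, coercivity, non-existence of optimal controls, spurious minimizing sequences, lubrication

## 1 Introduction

A fluid and a structure can be coupled by optimization. One guesses the force on the contact surface and computes the displacement of the structure. One then solves the fluid equations in the displaced domain, with the same force as Neumann datum. The cost $J$ measures the fluid velocity which remains on the surface.

Murea and Maday [8] studied this procedure for a clamped cable in an exterior Stokes fluid. For any bounded connected Lipschitz cross section $S$, they proved that $J$ attains its minimum on each compact set of controls.

It is natural to minimize over a finite-dimensional space instead, and to take a small value of $J$ as a sign that an equilibrium is near. We examine both steps in the model of [8]. If the fluid domain were fixed, $J$ would be a positive definite quadratic form and the first step would be harmless. With the moving domain, the answers depend on $S$.

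- If $S$ is convex, $J$ is coercive on every finite-dimensional space of controls which are piecewise continuous along the cable (Theorem 1).
- If $S$ is not convex and the external load is zero, some closed convex set of such controls, of dimension two, contains no optimal control (Theorem 2). Two is the least possible dimension (Proposition 2).
- If $S$ has a hole, as for a round pipe, and the load is in $L^2$, there are controls with cost tending to zero and deflection tending to infinity (Theorem 3). These controls are not confined to a finite-dimensional space.

The reason is that a large deflection shears the cable into a thin ribbon. When $S$ is not convex, a film of fluid can be trapped between two walls of this ribbon. A Couette flow in the film then carries an arbitrarily large load with bounded wall velocity. A hole also supports a Poiseuille flow, which can carry almost the whole load at almost no cost.

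These results concern the optimization problem. The deflections in our examples lie far outside the range in which a linear beam describes a real cable.

## 2 Notations

The section $S\subset\mathbb R^2$ is a bounded connected Lipschitz domain with outer normal $\nu=(\nu_2,\nu_3)$. A *hole* of $S$ is a bounded component of $\mathbb R^2\setminus\overline S$. We identify $\mathbb R^2$ with the plane spanned by $e_2,e_3$. Physical points are written $x=(x_1,x')$ and reference points $(s,y)$, with $y=(\xi,\eta)$.

A deflection $u=(u_2,u_3)\in H_0^2(]0,L[)^2$ is extended by zero to $\mathbb R$. We set
$$T_u(s,y)=(s,y+u(s)),\qquad \Omega_u=\mathbb R^3\setminus T_u([0,L]\times\overline S),\qquad \Gamma_0=\,]0,L[\,\times\partial S .$$
The map $T_u$ preserves volume. The fluid domain $\Omega_u$ is connected, because each hole is open at both ends. We write $\widehat w=w\circ T_u$. The norms of $L^2(\Omega_u)$ and $L^2(\Gamma_0)$ are $\|\cdot\|$ and $\|\cdot\|_{\Gamma_0}$. For matrices, $(\nabla w)_{ij}=\partial_jw_i$ and $(\operatorname{div}\tau)_i=\sum_j\partial_j\tau_{ij}$.

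A *control* is an element $\lambda$ of $L^2(\Gamma_0)^3$. Its resultant on a section is
$$D\lambda(s)=\int_{\partial S}\lambda(s,y)\,d\sigma .$$
We denote by $\mathcal C$ the space of controls for which $s\mapsto\lambda(s,\cdot)\in L^2(\partial S)^3$ is continuous outside a finite set. It contains the usual finite element and spectral spaces. The *dimension* of a set of controls is that of its affine hull.

## 3 Variational formulation of the optimal control problem

We recall the problem of [8]. Fix a stiffness $D_2>0$ and a load $f=(f_2,f_3)\in H^{-2}(]0,L[)^2$. A control $\lambda$ produces the deflection $u=u(\lambda)\in H_0^2(]0,L[)^2$ given by
$$D_2u_i''''=f_i-D\lambda_i,\qquad i=2,3. \tag{3.1}$$

Let $W_u$ be the space of vector fields $w$ on $\Omega_u$ such that $\nabla w$ and $w/(1+|x|)$ are square integrable and $w=0$ on the ends $\{0,L\}\times S$. It is a Hilbert space for the norm $\|\nabla w\|$. Let $X_u$ be its divergence free subspace. By [8, Propositions 3 and 4], there is a unique $(v,p)\in X_u\times L^2(\Omega_u)$ such that
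$$\int_{\Omega_u}\nabla v:\nabla w-\int_{\Omega_u}p\operatorname{div}w=\int_{\Gamma_0}\lambda\cdot\widehat w,\qquad\forall w\in W_u. \tag{3.2}$$
We write $v=v_u(\lambda)$ and $N_u\lambda=\widehat v_{|\Gamma_0}$. For a set $K$ of controls, the problem $\mathcal P(K)$ is
$$\inf_{\lambda\in K}J(\lambda),\qquad J(\lambda)=\tfrac12\|N_{u(\lambda)}\lambda\|_{\Gamma_0}^2 .$$
It is invariant under a simultaneous rotation of all the data about the $x_1$ axis, and we shall use such rotations freely.

The trace and Poincaré inequalities in $\Omega_0$ give, for every ball $B$,
$$\|\widehat w\|_{\Gamma_0}+\|\widehat w\|_{L^2(\Omega_0\cap B)}\le C_B(1+\|u'\|_\infty)\|\nabla w\|,\qquad w\in W_u. \tag{3.3}$$

**Proposition 1** *The operator $N_u$ is injective, so $J$ vanishes only at $\lambda=0$. The function $J$ is of class $C^\infty$.*

*Proof.* Taking $w=v$ in (3.2) gives
$$\|\nabla v\|^2\le\|\lambda\|_{\Gamma_0}\|N_u\lambda\|_{\Gamma_0}. \tag{3.4}$$
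If $N_u\lambda=0$, then $v=0$. Hence $p$ is a square integrable constant, so $p=0$ and $\lambda=0$.

In the variables $(s,y)$, the Stokes system is an isomorphism of the fixed space $W_0\times L^2(\Omega_0)$ onto its dual. It depends polynomially on $u'\in L^\infty$, so its inverse is a smooth function of $u$. Finally, $u(\lambda)$ is affine and continuous. □

## 4 Existence of an optimal control for convex cross sections

The first lemma holds for every section. It rests on the classical fact that a rectifiable curve has zero capacity in $\mathbb R^3$.

**Lemma 1** *Suppose that $J(\lambda^n)$ is bounded, $t_n=\|\lambda^n\|_{\Gamma_0}\to\infty$ and $\lambda^n/t_n\to\mu$ in $L^2(\Gamma_0)^3$. Then $D\mu_2=D\mu_3=0$ and $u(\lambda^n)/t_n\to0$ in $H^2$.*

*Proof.* Let $u^n$ and $v^n$ be the deflection and the velocity produced by $\lambda^n$. By (3.4),
$$\|\nabla v^n\|^2\le Ct_n. \tag{4.1}$$
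By (3.1), $u^n/t_n$ converges in $H_0^2$ to the solution $\bar u$ of $D_2\bar u_i''''=-D\mu_i$.

Let $\zeta\in C_c^\infty(\mathbb R^3\setminus\{0\})^3$ be divergence free. For large $n$, the field $w=\zeta(\cdot/t_n)$ belongs to $X_{u^n}$, and $\|\nabla w\|\le t_n^{1/2}\|\nabla\zeta\|_{L^2(\mathbb R^3)}$. Its trace $\widehat w$ converges uniformly to $\zeta(0,\bar u(s))$. Dividing (3.2) by $t_n$, we obtain
$$\Big|\int_0^LD\mu(s)\cdot\zeta(0,\bar u(s))\,ds\Big|\le C\|\nabla\zeta\|_{L^2(\mathbb R^3)}. \tag{4.2}$$

The curve $E=\{0\}\times\bar u([0,L])$ has finite length. For $r<1$, its $r$-neighbourhood therefore has volume at most $Cr^2$. Let $h_r$ be a smooth function supported in this neighbourhood and equal to $1$ near $E$, with $|\nabla^jh_r|\le Cr^{-j}$ for $j\le2$. Fix $k\in C_c^\infty(\mathbb R^3\setminus\{0\})$ and put
$$\Theta_j=x_1x_j\,k\,h_r\quad(j=2,3),\qquad\zeta_r=(-\partial_2\Theta_2-\partial_3\Theta_3,\ \partial_1\Theta_2,\ \partial_1\Theta_3).$$
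This field is divergence free and equals $k(x)x$ on $E$. Since $|x_1|\le r$ on its support, $|\nabla\zeta_r|\le C/r$. Thus $\nabla\zeta_r$ is bounded in $L^2$ and tends weakly to zero as $r\to0$.

By Mazur's lemma, convex combinations of these gradients tend strongly to zero. The corresponding fields still equal $k(x)x$ on $E$, so (4.2) gives $\int_0^Lk(0,\bar u)\,D\mu\cdot\bar u\,ds=0$. Letting $k$ increase to $1$, we find $D_2\int_0^L|\bar u''|^2=0$. Hence $\bar u=0$, which proves both assertions. □

**Proposition 2** *For every $S$ and $f$, the function $J$ is coercive on each affine line of controls. In particular, $\mathcal P(K)$ has a solution if $K$ is a non-empty closed subset of a line.*

*Proof.* Suppose that $\mu\ne0$, that $|t_n|\to\infty$ and that $J(\lambda+t_n\mu)$ is bounded. Lemma 1, applied to a subsequence, shows that the deflection $u$ is constant on the line. Then $N_u\lambda+t_nN_u\mu$ is bounded, contrary to the injectivity of $N_u$. □

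In higher dimension, the deflection may tend to infinity more slowly than the control. We exclude this by finding a piece of the contact surface which stays accessible from the fluid. Convexity is used only here.

**Lemma 2** *Let $S$ be convex, let $\mu\in\mathcal C\setminus\{0\}$, and let $(u^n)$ lie in a finite-dimensional subspace of $H_0^2(]0,L[)^2$. Put $a_n=1+\|(u^n)'\|_\infty$, and let $d_n$ be the distance to $\mathbb R^3\setminus\Omega_{u^n}$.*

*After a rotation and an extraction, there are an open interval $I\Subset\,]0,L[$, an open arc $\gamma\subset\partial S$, a unit vector $\omega$, constants $0<c\le\frac12$ and $C$, and numbers $0<\rho_n\le1$, such that $\mu\not\equiv0$ on $I\times\gamma$ and the surfaces $P_n=T_{u^n}(I\times\gamma)$ have the following properties.*

*a) $d_n(x+r\omega)\ge cr$ for $x\in P_n$ and $0\le r\le c$.*

*b) For each $x\in P_n$, we have $d_n\ge c^2$ on one of the two half-lines $x+c\omega\pm\mathbb R_+e_3$.*

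*c) The restriction of $T_{u^n}^{-1}$ to $P_n$ is Lipschitz with constant $C/\rho_n$.*

*d) The area of $P_n$ is at most $C\rho_na_n$. The part of $P_n$ in any slab $\{|x_2-t|\le1\}$ has area at most $C$.*

*Proof.* We omit the index $n$. The following alternative will be used twice. After extraction, a sequence in a finite-dimensional space of continuous functions on a compact interval is either bounded, or its sup norms tend to infinity and the normalized sequence converges uniformly. In the second case the limit has no zero on some subinterval.

I) Start with a compact interval $I_0\subset\,]0,L[$ on which $\mu$ is continuous and $\mu(s)\neq0$. Apply the alternative to $u'$, passing to the subinterval in the second case, and fix $s_0$ in the interior of $I_0$. We shall choose $\gamma$ with $\mu(s_0)\not\equiv0$ on $\gamma$, and at once shrink $I_0$ around $s_0$ so that the same holds for all $s\in I_0$. At the end, $I$ is any open interval whose closure lies in the interior of $I_0$.

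We shall arrange one of the following two conditions. It must hold on $I_0$ for every outer unit normal $\nu$ of a supporting line at a point of $\gamma$:
$$(\alpha)\quad|u'\cdot\nu|\le C\ \text{ and }\ \nu_3\ge1/C;\qquad\qquad(\beta)\quad\pm u'\cdot\nu\ge1,\ \text{ with a fixed sign}.$$

Each of them implies a) and b). Indeed, let $\nu$ be such a normal at $y$. By convexity, $T_u(s,y)+(h_1,h')$ is in the fluid whenever
$$h'\cdot\nu>\int_s^{s+h_1}u'\cdot\nu .$$
Let $s\in I$ and $|h_1|<\operatorname{dist}(I,\partial I_0)$. Under $(\alpha)$, the inequality holds in the wedge $h'\cdot\nu>C|h_1|$, and we take $\omega=e_3$. Under $(\beta)$, it holds in the wedge $\mp h_1>0$, $h'\cdot\nu>-|h_1|$, and we take $\omega=\mp e_1$. In b) we choose the half-line whose direction has a non-negative scalar product with $\nu$. Both properties follow for small $c$.

II) Suppose that $u'$ is bounded on $I_0$. Take $y_0$ in the support of $\mu(s_0)$ and $y_*\in S$. Rotate so that $y_0-y_*$ points along $e_3$. Every supporting normal at a point $y$ satisfies $(y-y_*)\cdot\nu\ge\operatorname{dist}(y_*,\partial S)$. Hence $(\alpha)$ holds on a small arc $\gamma$ around $y_0$. Properties c) and d) hold with $\rho=1$, since $T_u$ is uniformly bi-Lipschitz on $I_0\times\mathbb R^2$.

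III) In the other case $u'/b\to\theta$ uniformly, where $|u'|\le b\le a$, $b\to\infty$ and $\theta(s_0)\ne0$. Rotate so that $\theta(s_0)$ is parallel to $e_2$. After shrinking $I_0$, the function $u_2'$ has a fixed sign and $|u_2'|\ge b/C$.

The part of $P$ in a slab then corresponds to values of $s$ in an interval of length $C/b$. So d) will follow from the bound
$$(1+(u'\cdot\nu)^2)^{1/2}\le C\rho b \tag{4.3}$$
on the area element. The boundary of $S$ consists of two points or segments on which $\eta$ is extremal, and of two open arcs on which $\nu_2\ne0$. Below, $[\,\cdot\,]$ denotes the increment of a quantity between two points of $P$.

Suppose first that the support of $\mu(s_0)$ meets one of the open arcs. Take a small arc $\gamma$ around such a point. On it, $\nu_2$ has a fixed sign and is bounded away from zero, and $|[\xi]|\le C|[\eta]|$. Shrinking $I_0$ and taking $n$ large, we have $|u_3'|\le\varepsilon|u_2'|$ with $\varepsilon$ as small as we wish. This gives $(\beta)$ and
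$$|[\eta]|\le|[x_3]|+\varepsilon|[u_2]|\le|[x_3]|+\varepsilon\big(|[x_2]|+C|[\eta]|\big).$$
Thus c) and (4.3) hold with $\rho=1$.

Otherwise $\mu(s_0)\not\equiv0$ on the relative interior $\gamma$ of one of the segments. After a half-turn if necessary, $\nu=e_3$ on $\gamma$. Apply the alternative to $u_3'$. If it is bounded, $(\alpha)$ holds and we set $m=1$. If not, we have $m/C\le|u_3'|\le m$ on a subinterval, with $m\to\infty$ and $m\le b$, and $(\beta)$ holds there. In both cases
$$|[s]|\le C|[x]|/m,\qquad|[\xi]|\le|[x_2]|+b\,|[s]| .$$
Thus c) and (4.3) hold with $\rho=m/b$. □

**Lemma 3** *In the situation of Lemma 2, let $g$ be a Lipschitz vector field with compact support in $I\times\gamma$. There is a constant $C_g$ such that, for all $n$ and all controls $\lambda$,*
$$\Big|\int_{\Gamma_0}\lambda\cdot g\Big|\le C_g\sqrt{a_n}\,\|\nabla v_{u^n}(\lambda)\| .$$

*Proof.* We omit the index $n$ and let $(v,p)$ solve (3.2). In the fluid, $p$ and $\operatorname{curl}v$ are harmonic, and $\nabla p=-\operatorname{curl}\operatorname{curl}v$. Integrating the interior gradient estimate on the balls $B(x,d(x)/2)$ gives
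$$\|d\,\nabla p\|\le C\|\nabla v\| \tag{4.4}$$
with an absolute constant.

I) For $x,\tilde x\in P$ and $0\le\tilde r\le r\le c$, property a) gives $|x+r\omega-\tilde x-\tilde r\omega|\ge c(r-\tilde r)$. Hence $(x,r)\mapsto x+r\omega$ is uniformly bi-Lipschitz on $P\times[0,c]$. In other words, $P$ is a uniformly Lipschitz graph in the direction $\omega$, with a layer of fluid above it. Define
$$w(x+r\omega)=\Big(1-\frac r{c\rho}\Big)_+g(T_u^{-1}x)$$
in this layer, and $w=0$ elsewhere. Then $w\in W_u$ and $\widehat w=g$ on $\Gamma_0$. By c) and d), $|\nabla w|\le C/\rho$ and the support of $w$ has volume at most $C\rho^2a$. So $\|\nabla w\|\le C\sqrt a$.

Hardy's inequality on each segment gives
$$\int_0^c|p(x+r\omega)-p(x+c\omega)|^2dr\le4\int_0^cr^2|\nabla p(x+r\omega)|^2dr .$$
By a) and (4.4), the integral of the right-hand side over $P$ is at most $C\|\nabla v\|^2$. Using $w$ in (3.2), we get
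$$\Big|\int_{\Gamma_0}\lambda\cdot g\Big|\le C\sqrt a\,\|\nabla v\|+C\int_P|p(x+c\omega)|\,dA(x). \tag{4.5}$$

II) Let $R=1+\max_{\overline S}|y|$. Let $\chi(x')\in[0,1]$ be a $1$-Lipschitz function, equal to $1$ within distance $R$ of the plane curve $u([0,L])$ and to $0$ beyond distance $R+1$. Its support has area at most $Ca$. Put
$$G=\chi\,d\,|\nabla p|+|\nabla\chi|\,|p|\quad\text{in }\Omega_u\cap\{-1<x_1<L+1\},$$
and $G=0$ elsewhere.

On a line parallel to $e_1$ through the support of $\nabla\chi$, we have $d\ge\max(1,|x_1|-L)\ge|x_1|/(L+1)$. On almost every such line $p$ is square integrable, so $\int|p|^2dx_1\le4\int x_1^2|\partial_1p|^2dx_1$. With (4.4), this gives $\|G\|_{L^2}\le C\|\nabla v\|$, and hence
$$\|G\|_{L^1}\le C\sqrt a\,\|\nabla v\| .$$

For $x\in P$, the value $p(x+c\omega)$ is the mean of $p$ over the ball of radius $c^2/2$ around $x+c\omega$. On this ball $\chi=1$. Starting from each of its points, integrate $\partial_3(\chi p)$ in the direction supplied by b). Since $d\ge c^2/2$ along these half-lines,
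$$|p(x+c\omega)|\le C\int_{\{|\tilde x_2-x_2|\le1\}}G(\tilde x)\,d\tilde x .$$
By Fubini's theorem and d), the last term of (4.5) is at most $C\|G\|_{L^1}$. □

**Theorem 1** *Let $S$ be convex, let $f\in H^{-2}(]0,L[)^2$, and let $V$ be a finite-dimensional subspace of $\mathcal C$. Then $J(\lambda)\to\infty$ as $\|\lambda\|_{\Gamma_0}\to\infty$ in $V$. Consequently $\mathcal P(K)$ has a solution for every non-empty closed set $K\subset V$.*

*Proof.* Otherwise there is a sequence in $V$ as in Lemma 1, with $\mu\in V$ and $\|\mu\|_{\Gamma_0}=1$. Its deflections lie in a finite-dimensional space, and $a_n/t_n\to0$ by Lemma 1. Take $I$ and $\gamma$ from Lemma 2. For every $g$ as in Lemma 3, the bound (4.1) gives
$$\Big|\int_{\Gamma_0}\frac{\lambda^n}{t_n}\cdot g\Big|\le C\sqrt{a_n/t_n}\longrightarrow0 .$$
So $\mu=0$ on $I\times\gamma$, a contradiction. Existence follows from coercivity and continuity. □

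## 5 Non-existence of an optimal control for non-convex cross sections

The examples of this section and the next use the same deflections. Given $\delta>0$, choose $\phi\in C^\infty([0,L])$ such that
$$\begin{gathered}\phi(0)=0,\qquad\phi(L-s)=\phi(s),\qquad\phi'>0\text{ on }]0,L/2[,\qquad\phi'=1\text{ on }[L/6,L/3],\\ \phi'(s)=\delta s\text{ near }0,\qquad\phi'(s)=\delta(L/2-s)\text{ near }L/2.\end{gathered}\tag{5.1}$$
Let $Z\subset\,]0,L[\,\setminus\{L/2\}$ be a union of two compact intervals, symmetric about $L/2$, which contains $[L/6,L/3]$ and the support of $\phi'''$. The derivative $\phi'$ does not vanish on $Z$.

We take $u=a\phi\,e_2$ with $a\ge1$. Constants may depend on $\phi$, but not on $a$. Fields will be written in the variables $(s,\xi,\eta)$, while $\nabla$, $\operatorname{div}$ and $\Delta$ keep their physical meaning:
$$\partial_1=\partial_s-a\phi'\partial_\xi,\qquad\partial_2=\partial_\xi,\qquad\partial_3=\partial_\eta .$$
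In particular, for a matrix field $\tau$,
$$\operatorname{div}\tau=\partial_s(\tau e_1)+\partial_\xi(\tau e_2-a\phi'\tau e_1)+\partial_\eta(\tau e_3). \tag{5.2}$$

In the rest of this section $\delta=1$ and $S$ is not convex. Since $S$ is the interior of $\overline S$, the set $\overline S$ is not convex either. So some segment with both ends in $S$ meets a component $O$ of $\mathbb R^2\setminus\overline S$.

Rotate so that this segment is parallel to $e_2$. Thicken it to a rectangle $Q=\,]\xi_-,\xi_+[\,\times\,]\eta_-,\eta_+[$ whose closed sides $\xi=\xi_\pm$ lie in $S$. Put $H=O\cap Q$, and choose $\beta\in C_c^\infty(]\eta_-,\eta_+[)$ with $\int_H\beta(\eta)\,dy=1$.

A *series of order $k$* is a formal sum $g=\sum_{j\le k}a^jg_j(s,\xi,\eta)$ whose coefficients are smooth and vanish unless $s\in Z$ and $\eta\in\operatorname{supp}\beta$.

**Lemma 4** *Let $g$ be a series of order $k$, and let $\Psi=\sum_{j\le k-1}a^j\Psi_j(s)$ have smooth coefficients supported in $Z$. There is a series $G$ of order $k-1$ such that $\partial_1G=g$ and $\int_HG\,dy=\Psi$.*

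*Proof.* Start from $G_k=0$ and solve $\phi'\partial_\xi G_{j-1}=\partial_sG_j-g_j$ successively, by integration in $\xi$. At each step add a function of the form $c(s)\beta(\eta)$ to obtain $\int_HG_{j-1}\,dy=\Psi_{j-1}$. □

**Lemma 5** *Let $S$ be non-convex and $f=0$. There are controls $\lambda^{(0)},\lambda^{(1)},\lambda^{(2)}$, bounded and smooth in $s$, such that*
$$\lambda(a,t)=t\lambda^{(2)}+a\lambda^{(1)}+\lambda^{(0)}$$
*produces the deflection $a\phi\,e_2$ for every $t$, and $\sup_{a\ge1}J(\lambda(a,a^2))<\infty$.*

*Proof.* I) By Lemma 4 there is a series $\Theta$ of order $1$ with $\partial_1\Theta=0$ and $\int_H\Theta\,dy=aD_2\phi'''$. Two more applications give a series $\Lambda$ of order $-1$ with $\partial_1^2\Lambda=\Theta$. Set
$$z=(-\partial_2\Lambda,\ \partial_1\Lambda,\ 0),\qquad q=\partial_1z_1 .$$
Both have order $0$, and $\operatorname{div}z=0$. Since $\partial_1^2z_1=\partial_1q$ and $\partial_1^2z_2=0$, the series $\Delta z-\nabla q$ also has order $0$. Choose a vector series $R$ of order $-1$ with $\partial_1R=\nabla q-\Delta z$ and $\int_HR\,dy=0$. Then
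$$\tau=\nabla z-q\,\mathrm{Id}+R\otimes e_1$$
has order $1$, zero divergence, and first column $\Theta e_2+R$.

Now discard the powers of $a$ below $a^{-5}$ in $\Lambda$ and $R$, and define $z,q,\tau$ by the same formulas. They become functions, with $z$ bounded uniformly in $a$, $\operatorname{div}z=0$, and
$$\operatorname{div}\tau=O(a^{-3}),\qquad\frac d{ds}\int_H\tau e_1\,dy=aD_2\phi''''e_2+O(a^{-3}). \tag{5.3}$$
Restrict these fields to $]0,L[\,\times H$ and extend them by zero to the rest of the fluid. They remain smooth, because the part of $\partial H$ lying in the fluid is contained in the lines $\eta=\eta_\pm$. In particular $z\in X_u$.

II) Put $\lambda^\tau=a\phi'\nu_2\,\tau e_1-\nu_2\,\tau e_2-\nu_3\,\tau e_3$ on $\Gamma_0$. By (5.2) and Green's formula,
$$\int_{\Gamma_0}\lambda^\tau\cdot\widehat w=\int_{\Omega_u}\tau:\nabla w+\int_{\Omega_u}\operatorname{div}\tau\cdot w,\qquad w\in W_u. \tag{5.4}$$
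We have a finite expansion $\lambda^\tau=\sum_{j\le2}a^j\lambda^{(j)}$. Its coefficients are bounded, smooth in $s$, and supported in $Z\times\partial O$.

Integrating (5.2) over $O$ and using (5.3), we get $D\lambda^\tau=-aD_2\phi''''e_2+O(a^{-3})$. Therefore
$$D\lambda^{(1)}=-D_2\phi''''e_2,\qquad D\lambda^{(2)}=D\lambda^{(0)}=D\lambda^{(-1)}=0. \tag{5.5}$$
By (3.1), the deflection produced by $\lambda(a,t)$ is $a\phi\,e_2$.

III) Let $v=v_u(\lambda(a,a^2))$ and $w\in X_u$. From (5.4),
$$\int_{\Omega_u}\nabla(v-z):\nabla w=\int_{\Omega_u}(R\cdot\partial_1w+\operatorname{div}\tau\cdot w)-\sum_{j\le-1}a^j\int_{\Gamma_0}\lambda^{(j)}\cdot\widehat w .$$
We claim that each term on the right is at most $Ca^{-1}\|\nabla w\|$. This is clear for $R$. It follows from (3.3) for $\operatorname{div}\tau$ and for $j\le-2$.

For $j=-1$, the function $\lambda^{(-1)}(s,\cdot)$ has zero integral on $\partial O$. We may therefore subtract a constant from $\widehat w$ on each section. Apply the trace and Poincaré-Wirtinger inequalities in the intersection of $O$ with a large disc. They involve only $\partial_2w$ and $\partial_3w$, so $|\int_{\Gamma_0}\lambda^{(-1)}\cdot\widehat w|\le C\|\nabla w\|$. This proves the claim.

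Thus $\|\nabla(v-z)\|\le C/a$, and (3.3) gives $\|\widehat v-z\|_{\Gamma_0}\le C$. Since $z$ is bounded, so is the cost. □

**Theorem 2** *Let $S$ be non-convex and $f=0$. There is a closed convex set $K\subset\mathcal C$ of dimension two for which $\mathcal P(K)$ has no solution.*

*Proof.* Let $M=\sup_{a\ge1}J(\lambda(a,a^2))$. By Proposition 2, $\lambda^{(2)}\ne0$. By (5.5), $\lambda^{(1)}$ and $\lambda^{(2)}$ are then linearly independent.

By Proposition 1, $t\mapsto J(\lambda(a,t))$ is a quadratic polynomial with positive leading coefficient, and it depends smoothly on $a$. So the equation
$$J(\lambda(a,t))=M+1/a$$
has two simple roots. The larger root $r(a)$ is smooth and exceeds $a^2$.

We construct a convex function $h\ge r$ which touches $r$ on an unbounded set. Put $a_1=1$ and $m_0=0$. Given $a_k$, the quotient $(r(a)-r(a_k))/(a-a_k)$ extends continuously to $[a_k,\infty[$ and tends to infinity. Choose $m_k>m_{k-1}$ larger than its maximum on $[a_k,a_k+1]$. Let $a_{k+1}$ be the first point where it equals $m_k$.

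The piecewise affine function $h$ with nodes $(a_k,r(a_k))$ has increasing slopes and lies above $r$. Hence
$$K=\{\lambda(a,t);\ a\ge1,\ t\ge h(a)\}$$
is closed, convex and two-dimensional. On $K$ we have $J\ge M+1/a>M$. At the nodes, $J=M+1/a_k\to M$. The infimum is not attained. □

**Remark.** Theorems 1 and 2 and Proposition 2 hold, with the same proofs, for the cost $\frac12\|\widehat v-g\|_{\Gamma_0}^2$ with any fixed target $g\in L^2(\Gamma_0)^3$.

**Remark.** The comparison of an equilibrated stress with an admissible velocity, used in Lemma 5 and again in Lemma 7, is an idea of Prager and Synge [10]. The thin film expansions are those of lubrication theory; see [1].

## 6 Spurious minimizing sequences for hollow cables

In this section $H$ is a hole of $S$ and $f\in L^2(]0,L[)^2$.

We first choose the direction of the deflection. Let $n$ be a unit vector, and let $y_0$ maximize $y\cdot n$ on $\overline S$. Since $S$ is Lipschitz, there are $r_0>0$ and an open convex cone $\mathcal K\subset\mathbb R^2$ such that
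$$y+k\notin\overline S,\qquad y-k\in S$$
for $y\in\partial S$ near $y_0$ and $k\in\mathcal K$ with $|k|<r_0$. Taking $y=y_0$ shows that $k\cdot n>0$. After narrowing $\mathcal K$, we have $k\cdot n\ge c|k|$. So, for $y$ close to $y_0$, the points $y+k$ with $|k|\ge r_0$ lie beyond the supporting line. Hence there is an arc $\gamma$ around $y_0$ with
$$(\gamma+\mathcal K)\cap\overline S=\emptyset. \tag{6.1}$$
We rotate so that $e_2\in\mathcal K$. As before, $u=a\phi\,e_2$ with $\phi$ as in (5.1).

**Lemma 6** *There are numbers $\varepsilon(a)$, tending to zero as $a\to\infty$, such that*

*i) $\|\widehat b\|_{\Gamma_0}\le\varepsilon(a)\|\nabla b\|_{L^2(\mathbb R^3)}$ for all $b\in L^6(\mathbb R^3)^3$ with $\nabla b\in L^2$;*

*ii) $\|\widehat w\|_{\Gamma_0}\le\varepsilon(a)\|\nabla w\|$ for all $w\in W_u$ whose trace $\widehat w_{|\Gamma_0}$ depends only on $s$.*

*Proof.* Consider the operator from $L^2(\mathbb R^3)$ to $L^2(\Gamma_0)$ given by
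$$\mathcal Ig(s,y)=\int_{\mathbb R^3}\frac{g(x)\,dx}{|x-T_u(s,y)|^2}.$$
The kernel of $\mathcal I\mathcal I^*$ is a constant multiple of $|T_u(s,y)-T_u(\tilde s,\tilde y)|^{-1}$. Schur's test gives
$$\|\mathcal I\|^2\le C\int_0^\infty m_a(r)\,r^{-2}dr,\qquad m_a(r)=\sup_x\ \operatorname{meas}\{(s,y)\in\Gamma_0;\ |T_u(s,y)-x|<r\}.$$
In this set $s$ lies in an interval of length $2r$ and, for each $s$, the point $y$ lies in a disc of radius $r$. So $m_a(r)\le C\min(r^2,1)$.

Moreover, $\phi(s)$ lies in an interval of length $C(1+r)/a$. Since $\phi$ is strictly monotone on each half of $[0,L]$, we have $m_a(r)\to0$ for fixed $r$. By dominated convergence, $\|\mathcal I\|\to0$.

The inequality $|\widehat b|\le C\mathcal I(|\nabla b|)$ proves i).

For ii), let $y\in\gamma$ and $s\le L/2$. If $h_1<0$ and $h'\in\mathcal K$, the transverse reference coordinate of $T_u(s,y)+(h_1,h')$ is
$$y+h'+a\big(\phi(s)-\phi(s+h_1)\big)e_2\in y+\mathcal K .$$
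By (6.1), this whole infinite cone lies in the fluid. For $s\ge L/2$ the same holds with $h_1>0$.

Let $w$ be Lipschitz with bounded support. Integrating along the rays of the cone and averaging gives $|\widehat w|\le C\mathcal I(|\nabla w|1_{\Omega_u})$ on $]0,L[\,\times\gamma$. By density, the $L^2$ norm of $\widehat w$ on this set is at most $C\|\mathcal I\|\,\|\nabla w\|$ for every $w\in W_u$. If the trace depends only on $s$, this norm controls the norm on $\Gamma_0$. □

The next lemma shows that bounded errors in the equations cost nothing in the limit.

**Lemma 7** *For each $a\ge1$, let $z,q,\tau$ be a vector, a scalar and a matrix field on $]0,L[\,\times H$. Assume that $z$ is smooth in $s$ with values in $H^1(H)$ and vanishes for $s\notin Z$. Assume that $q$ and $\tau$ are smooth in $s$ with values in $L^2(H)$ and vanish near $s=0$ and $s=L$. Put $\Phi=\int_H\tau e_1\,dy$. Suppose that*
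$$\operatorname{div}z,\qquad\tau-\nabla z+q\,\mathrm{Id},\qquad\operatorname{div}\tau \tag{6.2}$$
*are bounded in $L^2(]0,L[\,\times H)$, and that $\Phi_2'-aD_2\phi''''$ and $\Phi_3'$ are bounded in $L^2(]0,L[)$. Then, for large $a$,*
$$\inf\big\{\sqrt{2J(\lambda)};\ u(\lambda)=a\phi\,e_2\big\}\le\|z\|_{L^2(]0,L[\times\partial H)}+C\varepsilon(a).$$

*Proof.* I) Extended by zero, $z$ belongs to $W_u$. Let $g$ equal $\operatorname{div}z$ in the tube $T_u(]0,L[\,\times H)$ and zero elsewhere. The field $b_0=\nabla\Delta^{-1}g$ satisfies $\operatorname{div}b_0=g$ and $\|b_0\|_{L^6}+\|\nabla b_0\|_{L^2}\le C$ in $\mathbb R^3$.

Fix a ball $B$ containing both ends of the cable in its interior. For large $a$, we have $g=0$ in $3B$, because $\phi$ is positive on $Z$. There $b_0$ is harmonic and divergence free. So $b_0=\operatorname{curl}A$ in $2B$, with $A$ bounded in $C^2$. Take $\chi\in C_c^\infty(2B)$ equal to $1$ on $B$ and put $b=b_0-\operatorname{curl}(\chi A)$. Then $z-b\in X_u$ and $\|\nabla b\|_{L^2(\mathbb R^3)}\le C$.

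II) The controls with $u(\lambda)=u$ are those which satisfy $D\lambda_i=f_i-D_2u_i''''$ for $i=2,3$. Since $f\in L^2$, their velocities $v_u(\lambda)$ form a non-empty affine subspace $\mathcal A$ of $X_u$. By (3.2), the orthogonal complement of its direction is
$$X^0=\{w\in X_u;\ \widehat w_{|\Gamma_0}=\psi(s)\text{ for some }\psi\text{ with }\psi_1=0\}.$$
Fix one such control $\lambda$. Let $w$ be the orthogonal projection of $v_u(\lambda)-(z-b)$ onto $X^0$, and let $\psi$ be its trace. Then $z-b+w$ lies in the closure of $\mathcal A$. By (3.3) and Lemma 6, it suffices to show that $\|\nabla w\|\le C$.

III) By (6.2) and $\operatorname{div}w=0$,
$$\|\nabla w\|^2=\int_0^L(f-aD_2\phi''''e_2)\cdot\psi\,ds-\int_0^L\!\!\int_H\tau:\nabla w+O(\|\nabla w\|).$$
For almost every $s$, the function $\widehat w(s,\cdot)-\psi(s)$ belongs to $H_0^1(H)^3$. We use (5.2), integrating by parts in $s$ against $\widehat w$ and in $y$ against $\widehat w-\psi$. This gives
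$$\int_0^L\!\!\int_H\tau:\nabla w=-\int_0^L\!\!\int_H\operatorname{div}\tau\cdot(\widehat w-\psi)-\int_0^L\Phi'\cdot\psi\,ds .$$
The first term on the right is $O(\|\nabla w\|)$ by Poincaré's inequality in $H$. The hypotheses on $\Phi$ now yield
$$\|\nabla w\|^2\le C\|\psi\|_{L^2}+C\|\nabla w\| .$$
Lemma 6 ii) finishes the proof. □

We split the shear force $D_2\phi'''$ into two parts. Fix $\vartheta\in C_c^\infty(]L/6,L/3[)$, independent of $\delta$ and with integral $1$. Put
$$\Psi(s)=-2\delta D_2\big(\vartheta(s)-\vartheta(L-s)\big),\qquad m(s)=\int_0^s(D_2\phi'''-\Psi). \tag{6.3}$$
Since $\phi''(L/2)-\phi''(0)=-2\delta$, the function $m$ is supported in $Z$. It is even about $L/2$. A Poiseuille flow will carry $m'$, and a Couette flow will carry the small part $\Psi$.

**Lemma 8** *There are fields $z$, $q$ and $\tau=\nabla z-q\,\mathrm{Id}$, with the regularity and supports required in Lemma 7, such that $z=0$ on $]0,L[\,\times\partial H$, the quantities (6.2) are bounded in $L^2$, $\Phi_3=0$, and $\Phi_2'-am''$ is bounded.*

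*Proof.* I) Consider families indexed by $a$ which are smooth in $s$ and vanish for $s\notin Z$. We write $F=O_0(a^k)$ if
$$\sup_s\|\partial_s^jF\|_{L^2(H)}\le C_ja^k\quad\text{for every }j\ge0.$$
We write $U=O_1(a^k)$ if $U(s,\cdot)\in H_0^1(H)$ and both $a\partial_\xi U$ and $\partial_\eta U$ are $O_0(a^k)$. Split $\Delta=\mathcal L+\mathcal M$, where
$$\mathcal L=(1+a^2\phi'^2)\partial_\xi^2+\partial_\eta^2,\qquad\mathcal M=\partial_s^2-2a\phi'\partial_s\partial_\xi-a\phi''\partial_\xi .$$
By Poincaré's inequality in the direction $\xi$, if $U=O_1(a^k)$ then
$$U,\ \partial_2U=O_0(a^{k-1}),\qquad\partial_1U,\ \mathcal MU=O_0(a^k). \tag{6.4}$$

Let $\mathcal L^{-1}$ be the solution operator of the Dirichlet problem in $H$, with $s$ as a parameter. Put $E(U)=\|a\partial_\xi U\|_{L^2(H)}+\|\partial_\eta U\|_{L^2(H)}$. Differentiate $\mathcal LU=F$ a total of $j$ times in $s$ and test with $\partial_s^jU$. For $s\in Z$ this gives
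$$E(\partial_s^jU)\le C_j\Big(a^{-1}\|\partial_s^jF\|_{L^2(H)}+\sum_{i<j}E(\partial_s^iU)\Big).$$
Therefore
$$\mathcal L^{-1}O_0(a^k)=O_1(a^{k-1}). \tag{6.5}$$

The same estimate shows that $c(s)=\int_H\mathcal L^{-1}1\,dy$ and each of its derivatives are $O(a^{-2})$ on $Z$. On the other hand, for a fixed $\zeta\in C_c^\infty(H)$ with integral $1$, the Cauchy-Schwarz inequality gives
$$-c(s)\ge\Big(\int_H(1+a^2\phi'^2)|\partial_\xi\zeta|^2+|\partial_\eta\zeta|^2\Big)^{-1}\ge\frac1{Ca^2}.$$
The function $c$ is even about $L/2$.

II) Near $Z$, put $\kappa=1/(a\phi')$ and $\alpha=a\phi'+\kappa$. Define
$$q_1=\frac{am}c,\qquad q_2=\frac{q_1'}\alpha,\qquad q_3=\frac{q_2'}\alpha,\qquad q_0(s)=\int_0^s\alpha q_1,\qquad q=\sum_{j=0}^3\frac{\xi^j}{j!}\,q_j .$$
For $j=1,2,3$ we have $q_j=O_0(a^{4-j})$. The product $\alpha q_1$ is odd about $L/2$, so $q$ vanishes near both ends of the tube. By construction, $\partial_1q-\kappa\partial_2q=\xi^3q_3'/6$. Hence
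$$\nabla q=\big(\kappa q_1+O_0(a),\ q_1+O_0(a^2),\ 0\big).$$

Set
$$z=\big(1-\mathcal L^{-1}\mathcal M+(\mathcal L^{-1}\mathcal M)^2\big)\mathcal L^{-1}\nabla q .$$
This field vanishes on the wall. By (6.4) and (6.5),
$$\operatorname{div}\tau=\Delta z-\nabla q=\mathcal M(\mathcal L^{-1}\mathcal M)^2\mathcal L^{-1}\nabla q=O_0(1).$$
With $U=q_1\mathcal L^{-1}1=O_1(a^2)$, the same rules give
$$z_1=\kappa U+O_1(1),\qquad z_2=U+O_1(a),\qquad z_3=0 .$$
Since $\partial_1(\kappa U)+\partial_2U=\partial_s(\kappa U)$ and $\kappa U=O_1(a)$, we obtain $\operatorname{div}z=O_0(1)$.

Finally, $\Phi_3=0$, and since $z_2$ vanishes on the wall,
$$\Phi_2=\frac d{ds}\int_Hz_2\,dy=(q_1c)'+O_0(1)=am'+O_0(1).\qquad\square$$

**Theorem 3** *Suppose that $S$ has a hole and $f\in L^2(]0,L[)^2$. There are controls $\lambda^n\in L^2(\Gamma_0)^3$ such that*
$$J(\lambda^n)\to0\qquad\text{and}\qquad|u(\lambda^n)(L/2)|\to\infty .$$
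*Moreover, there is a closed half-space $K$, defined by a lower bound on one component of the midpoint deflection, for which $\mathcal P(K)$ has optimal value zero although $K$ contains no zero of $J$.*

*Proof.* Fix $\delta>0$. To the fields of Lemma 8 add
$$z^c=-\frac{\xi\,\Psi}{|H|\,\phi'}\,e_2,\qquad\tau^c=\frac1{|H|}\Big(a\Psi+\frac{\xi\,\Psi'}{\phi'}\Big)e_2\otimes e_1,$$
with zero pressure. The quantities $\operatorname{div}z^c$, $\tau^c-\nabla z^c$ and
$$\operatorname{div}\tau^c=|H|^{-1}\xi\,(\Psi'/\phi')'\,e_2$$
do not depend on $a$. Neither does $\int_H\tau^ce_1\,dy-a\Psi e_2$. By (6.3), $m'+\Psi=D_2\phi'''$. So the sum satisfies all the hypotheses of Lemma 7.

Only $z^c$ contributes to the wall velocity, and $|\phi'|=1$ on the support of $\Psi$. Therefore
$$\limsup_{a\to\infty}\ \inf\big\{\sqrt{2J(\lambda)};\ u(\lambda)=a\phi\,e_2\big\}\le C_0\,\delta,$$
where $C_0$ does not depend on $\delta$.

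For $\delta=1/n$, choose $a\ge n$ and a control $\lambda^n$ with deflection $a\phi\,e_2$ and $\sqrt{2J(\lambda^n)}\le(C_0+1)/n$. By (5.1), $u_2(\lambda^n)(L/2)\ge nL/6$. This proves the first assertion.

For the second, take
$$K=\{\lambda;\ u_2(\lambda)(L/2)\ge u_2(0)(L/2)+1\}.$$
It contains $\lambda^n$ for large $n$. It does not contain $0$, which is the only zero of $J$. □

**Remark.** Murea and Maday [8] ask which control constraints give the optimal value zero. In their formulation the fluid is at rest at infinity, so by Proposition 1 a compact set does so exactly when it contains $0$. Small costs at other controls are easy to obtain by oscillation, since $N_u$ is compact. The point of Theorem 3 is that the cost fails to locate even the cable.

**Remark.** The coupling by Neumann control and Dirichlet observation goes back to [7]. Its gradient and its numerical minimization were studied, for a related model, in [9]. In the optimization based methods of [5] and [6], a penalty on the control keeps minimizing sequences bounded, whereas our cost has no penalty. The results of [2], [3] and [4] on steady three-dimensional interaction concern exact equilibria for small data. We know of no earlier result relating the coercivity of a coupling functional to the shape of the structure.

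**Remark.** We do not know whether a hole is necessary in Theorem 3. For convex sections, Theorem 1 excludes such sequences within each finite-dimensional subspace of $\mathcal C$.

## Conclusions

For controls which are piecewise continuous along the cable, the existence theorem of [8] extends to all non-empty closed finite-dimensional sets and all loads exactly when the cross section is convex. For every other section, the extension already fails for a convex set of dimension two.

For a hollow cable with a square integrable load, a small least squares residual gives no bound on the error in the deflection. Any such error estimate must use further information, such as a bound on the control.
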